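# Jumps of viscosity methods for equilibrium and countable common fixed point problems in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic methods that converge to the viscosity solution of a pseudomonotone equilibrium problem with countably many demicontractive fixed point constraints in $\mathbb R^d$, $d\ge2$, and that read finitely many mappings before each iterate. No uniform rate is possible, so we count the $\varepsilon$-jumps of the iterates, in the worst case over normalized problems with contraction constant $\tau$. We prove that $O(\varepsilon^{-2})$ jumps can be guaranteed if and only if $d=2$ or $\tau=0$. For $d\ge3$ the optimal exponent lies between $2+\tau/400$ and $d$. Its supremum over $\tau$ is unbounded but sublinear in $d$: up to logarithmic factors, it lies between $d^{1/3}$ and $d^{2/3}$. A single self-adaptive extragradient method with accumulated cuts attains the optimal exponent for all $d$ and $\tau$.

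**MSC:** 65K15; 47J25; 90C33; 52A23

**Keywords:** Equilibrium problems; Common fixed point; Viscosity approximation; Fluctuation bounds; Lower bounds

## 1 Introduction

Given a closed convex set $C$ and a bifunction $f:C\times C\to\mathbb R$, the equilibrium problem [4] asks for $x^*\in C$ with
$$f(x^*,y)\ge0\quad\text{for all }y\in C.\tag{1.1}$$
Its solution set is written $EP(f)$. For pseudomonotone $f$, Quoc et al. [18] solved (1.1) by an extragradient method. Hieu [9] obtained strong convergence with a Halpern anchor. Yang and Liu [21] added a fixed point constraint and a stepsize that needs no Lipschitz-like constants.

Jolaoso and Aphane [10] allowed countably many multivalued demicontractive mappings $S_i$, and replaced the anchor by a contraction $\phi$, as in Moudafi [16]. From a self-adaptive inertial subgradient extragradient point $z_n$, they compute
$$x_{n+1}=\delta_n\phi(x_n)+(1-\delta_n)\Big(\beta_{n,0}z_n+\sum_{i=1}^n\beta_{n,i}v_{n,i}\Big),\qquad v_{n,i}\in S_iz_n.\tag{1.2}$$
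Their main theorem states that $x_n$ converges strongly to the *viscosity solution*. This is the point $\bar x$ of $Sol=EP(f)\cap\bigcap_i\operatorname{Fix}(S_i)$ satisfying
$$\langle\bar x-\phi(\bar x),v-\bar x\rangle\ge0\quad\text{for all }v\in Sol.\tag{1.3}$$

How far can such a theorem be made quantitative? Step $n$ sees only $S_1,\dots,S_n$, and a decisive constraint may come arbitrarily late, so there is no uniform rate. One can still ask how often the iterates move by more than $\varepsilon$, a standard substitute for a rate [13]. For constant $\phi$, projections onto shrinking convex sets make $O(\varepsilon^{-2})$ such jumps, by the Pythagorean inequality. It is natural to expect the same for contractions. Indeed, for nonexpansive families, Suzuki [19] deduced convergence of viscosity schemes from that of Halpern schemes, and Kohlenbach and Pinto [12] made the deduction quantitative.

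We show that the answer depends on the dimension. Let $p(d,\tau)$ be the optimal exponent in a jump bound $O(\varepsilon^{-p})$, for deterministic methods and normalized problems in $\mathbb R^d$ with a $\tau$-contraction (Definition 2.1). For $d\ge2$ we prove the following.

- The order $\varepsilon^{-2}$ is attainable exactly when $d=2$ or $\tau=0$, and it is then optimal.
- If $d\ge3$, then $2+\tau/400\le p(d,\tau)\le d$.
- Up to absolute constants, $\sup_\tau p(d,\tau)$ lies between $d^{1/3}/\log d$ and $d^{2/3}(\log d)^{1/3}$.

The lower bounds hold already for $f=0$, linear $\phi$, and projections $S_i$ onto half-spaces.

The closest estimates that we know concern Galerkin solutions on nested linear subspaces. Feischl [5] bounded sums of $N$ squared increments by $O(N^{1-\delta})$, with $\delta>0$ depending on the operator. Feischl and Niederkofler [6] extended this to nonlinear problems. Gantumur [7] gave infinite-dimensional examples whose increments are not square summable. In $\mathbb R^d$ nested subspaces change at most $d$ times, whereas nested convex sets can change indefinitely. Our lower bounds hold in a fixed dimension, and our two main upper exponents do not depend on $\tau$.

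Our three-dimensional example comes from a *vertical curve* in the Heisenberg group. Kozhevnikov [14] studied rough curves of this kind using lacunary series, and Antonelli and Young [2] constructed vertical curves of Hausdorff dimension greater than two. That phenomenon is theirs. We give an explicit version and transfer it to viscosity methods.

Section 2 fixes the model and collects tools. Section 3 contains the algorithm, the upper bounds and the main theorem. Section 4 gives the examples behind the lower bounds and a comparison with (1.2).

## 2 Preliminaries

Fix $d\ge2$ and $\tau\in[0,1)$. The class $\mathcal P(d,\tau)$ consists of the problems $(C,f,\{S_i\},\phi)$ in which $C\subset\mathbb R^d$ is closed and convex and the following conditions hold.

- **(A1)** $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **(A2)** Each $f(\cdot,y)$ is continuous.
- **(A3)** Each $f(x,\cdot)$ is convex and lower semicontinuous.
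- **(A4)** For some $c_1,c_2>0$, $f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2$ on $C$.
- **(B1)** Each $S_i$ maps $\mathbb R^d$ to its nonempty closed bounded subsets and comes with a constant $\kappa_i\in[0,1)$. For $v\in\operatorname{Fix}(S_i)$ we have $S_iv=\{v\}$ and, in the Hausdorff metric $\mathcal H$,
$$\mathcal H(S_ix,S_iv)^2\le\|x-v\|^2+\kappa_i\operatorname{dist}(x,S_ix)^2.$$
- **(B2)** If $x_n\to x$, $v_n\in S_ix_n$ and $x_n-v_n\to0$, then $x\in\operatorname{Fix}(S_i)$.
- **(B3)** $\phi:\mathbb R^d\to\mathbb R^d$ is $\tau$-Lipschitz, $\|\phi(0)\|\le1$, and $Sol$ meets the closed unit ball.

Every finite-dimensional problem of [10] has this form after rescaling. We put $F=\mathrm{Id}-\phi$ and $\nu=1-\tau$. Then $F$ is $2$-Lipschitz and $\langle Fx-Fy,x-y\rangle\ge\nu\|x-y\|^2$. Throughout, $0<\varepsilon\le1$. Unless stated otherwise, $\lesssim$ hides a constant depending only on $d$ and $\tau$.

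**Definition 2.1** A sequence $\{x_n\}$ has *$N$ $\varepsilon$-jumps* if there are indices $s_1<t_1\le s_2<\dots\le s_N<t_N$ with $\|x_{t_j}-x_{s_j}\|>\varepsilon$ for all $j$.

A *method* assigns a sequence $\{x_n\}$ to each problem in $\mathcal P(d,\tau)$, subject to one restriction. For each problem and each $n$ there is an index $i(n)$ such that changing the mappings $S_i$ with $i>i(n)$, within the class, leaves $x_1,\dots,x_n$ unchanged. The method is *convergent* if $x_n\to\bar x$ for every problem.

The number $p(d,\tau)$ is the infimum of the $p$ for which some convergent method has $O(\varepsilon^{-p})$ $\varepsilon$-jumps, uniformly over $\mathcal P(d,\tau)$.

Thus a method may know $C$, $f$, $\phi$ and the mappings it has read completely, and it may use unlimited computation and memory.

**Definition 2.2** A finite sequence $q_1,\dots,q_n$ is a *chain* for $\phi$ if
$$\langle Fq_s,q_t-q_s\rangle\ge0\quad\text{whenever }s<t.$$
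It is *normalized* if $\|\phi(0)\|\le1$ and $\|q_n\|\le1$. Let $J(\varepsilon)=J_{d,\tau}(\varepsilon)$ be the supremum of the number of $\varepsilon$-jumps over all normalized chains for $\tau$-Lipschitz maps of $\mathbb R^d$.

Replacing $\phi$ by $\phi\oplus0$ shows that $J_{d,\tau}$ is nondecreasing in $d$.

**Lemma 2.3** (Classical; see [20] for (iii) and (iv)) *There is an absolute constant $A$ for which the following hold.*

(i) *(Hilbert) For vectors $X_j,Y_j$ in a Euclidean space,*
$$\Big|\sum_{j\ne l}\frac{\langle X_j,Y_l\rangle}{l-j}\Big|\le\pi\Big(\sum_j\|X_j\|^2\Big)^{1/2}\Big(\sum_j\|Y_j\|^2\Big)^{1/2}.$$

(ii) *(Bernstein) A real polynomial $\psi$ of degree at most $n$ satisfies $|\psi'(0)|\le2n\max_{[-1/2,1/2]}|\psi|$.*

(iii) *(Sudakov) If $U\subset\mathbb R^k$ is finite, $\xi$ is standard Gaussian and $\mathbb E\max_{u\in U}\langle u,\xi\rangle\le g$, then $U$ splits into at most $\exp(Ag^2/\rho^2)$ sets of diameter at most $\rho$.*

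(iv) *(Johnson–Lindenstrauss) Given $n\ge2$ vectors of norm at most $R$ and $\eta\in(0,1)$, some linear map into a space of dimension at most $A\eta^{-2}\log n$ changes their inner products and squared norms by at most $\eta R^2$.*

For positive semidefinite $k\times k$ matrices, define the *fidelity* (see [3])
$$\mathcal F(S,S')=\inf_{P\succ0}\tfrac12\big(\operatorname{tr}PS+\operatorname{tr}P^{-1}S'\big).$$

**Lemma 2.4** *The function $\mathcal F$ is jointly concave, and $\mathcal F(S,S')^2\le k\operatorname{tr}SS'$. If $P\succ0$ and $PSP=S'$, then $P$ attains the infimum.*

*Proof* An infimum of linear functions is concave. The expression is convex in $P$, and its gradient vanishes when $PSP=S'$. For $S,S'\succ0$, this equation is solved by $P=S^{-1/2}(S^{1/2}S'S^{1/2})^{1/2}S^{-1/2}$. Hence $\mathcal F(S,S')=\operatorname{tr}(S^{1/2}S'S^{1/2})^{1/2}\le(k\operatorname{tr}SS')^{1/2}$. In the semidefinite case, add $\delta\,\mathrm{Id}$ to both matrices and let $\delta\to0$. □

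For finite $U\subset\mathbb R^k$, let $\sigma_U(x)$ maximize $\langle\cdot,x\rangle$ over $U$. The maximizer is unique for almost every $x$. For a centered Gaussian vector $\xi_Q$ with covariance $Q\succ0$, put
$$G_U(Q)=\mathbb E\max_{u\in U}\langle u,\xi_Q\rangle,\qquad \Sigma_U(Q)=\mathbb E[\sigma_U(\xi_Q)\xi_Q^{\mathsf T}]\,Q^{-1}.$$

**Lemma 2.5** *The matrix $\Sigma_U(Q)$ is symmetric and positive semidefinite. Moreover, $G_U(Q)=\operatorname{tr}Q\Sigma_U(Q)$ and $\nabla G_U(Q)=\frac12\Sigma_U(Q)$.*

*Proof* Differentiating the Gaussian density shows that $\Sigma_U(Q)$ is the Hessian at $0$ of the smooth convex function $x\mapsto\mathbb E\max_{u\in U}\langle u,x+\xi_Q\rangle$. The trace formula follows from the definition. The gradient formula is the heat equation for the Gaussian density. □

## 3 Main results

The following algorithm combines the extragradient step of [18], the stepsize of [21], and the shrinking projection approach to viscosity approximation [11].

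**Algorithm 3.1** Choose $x_1\in C$, $\lambda_1>0$ and $\mu\in(0,1)$, and put $K_0=C$. For $n\ge1$, do the following.

*Step 1.* Compute
$$y_n=\operatorname*{argmin}_{y\in C}\{\lambda_nf(x_n,y)+\tfrac12\|y-x_n\|^2\},\qquad z_n=\operatorname*{argmin}_{y\in C}\{\lambda_nf(y_n,y)+\tfrac12\|y-x_n\|^2\},$$
$$R_n=\|x_n-y_n\|^2+\|y_n-z_n\|^2,\qquad D_n=f(x_n,z_n)-f(x_n,y_n)-f(y_n,z_n).$$

*Step 2.* Choose $v_{n,i}\in S_ix_n$ for $i\le n$. Let $K_n$ consist of the $v\in K_{n-1}$ that satisfy the affine inequalities
$$\ell_n(v):=\|z_n-v\|^2-\|x_n-v\|^2+R_n-2\lambda_nD_n\le0,$$
$$2\langle x_n-v_{n,i},x_n-v\rangle\ge(1-\kappa_i)\|x_n-v_{n,i}\|^2\qquad(i\le n).$$

*Step 3.* Put $x_{n+1}=(P_{K_n}\circ\phi)^n(0)$, where $P_{K_n}$ is the metric projection. Put $\lambda_{n+1}=\min\{\lambda_n,\mu R_n/(2D_n)\}$ if $D_n>0$, and $\lambda_{n+1}=\lambda_n$ otherwise.

We start with elementary properties of chains. Part (iii) uses a familiar dyadic iteration; compare [7].

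**Lemma 3.2** *For a normalized chain and $s\le t$, put $e(s,t)=\langle Fq_s,q_t-q_s\rangle+\frac12\|q_t-q_s\|^2$. Then:*

(i) *$\|q_s\|\le1+3/\nu$ for all $s$;*

(ii) *$e(s,u)\ge\nu\,(e(s,t)+e(t,u))$ for $s\le t\le u$;*

(iii) *if $\tau<1/2$, then $J(\varepsilon)\lesssim\varepsilon^{-2/(1+\log_2\nu)}$.*

*Proof* For the last point $q_n$ we have $\nu\|q_n-q_s\|^2\le\langle Fq_n,q_n-q_s\rangle\le3\|q_n-q_s\|$. This gives (i).

Since $e(s,t)\ge\frac12\|q_t-q_s\|^2$,
$$e(s,u)-e(s,t)-e(t,u)=\langle\phi(q_t)-\phi(q_s),q_u-q_t\rangle\ge-\tau\,(e(s,t)+e(t,u)),$$
which is (ii).

Given $N$ jumps, put $s_{N+1}=t_N$. By (ii), $e(s_j,s_{j+1})\ge\nu\varepsilon^2/2$. By induction, $e(s_j,s_{j+2^i})\ge(2\nu)^i\nu\varepsilon^2/2$. Since $e\lesssim1$, taking $2^i\le N<2^{i+1}$ proves (iii). □

The next lemma reduces the problem to chains. Its second part is a stagewise adversary argument of the kind used by Gold [8].

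**Lemma 3.3** (i) *Algorithm 3.1 is a convergent method. It has at most $J(\varepsilon/2)+O(\log(2/\varepsilon))$ $\varepsilon$-jumps, with a constant depending only on $\tau$.*

(ii) *Suppose that a normalized chain for $\phi$ has $N$ $\varepsilon$-jumps. Then every convergent method has $N$ $\varepsilon$-jumps on some problem with this $\phi$, with $f=0$ and $C=\mathbb R^d$, and with each $S_i$ the identity or a projection onto a half-space.*

*Consequently, $p(d,\tau)=\limsup_{\varepsilon\to0}\log J(\varepsilon)/\log(1/\varepsilon)$.*

*Proof* (i) For $v\in C$, the optimality conditions in Step 1 give
$$\lambda_n(f(x_n,z_n)-f(x_n,y_n))\ge\langle x_n-y_n,z_n-y_n\rangle,$$
$$\lambda_n(f(y_n,v)-f(y_n,z_n))\ge\langle x_n-z_n,v-z_n\rangle.$$
Adding them yields
$$2\lambda_nf(y_n,v)\ge\ell_n(v).\tag{3.1}$$
By (A1), $\ell_n\le0$ on $EP(f)$. For $v\in\operatorname{Fix}(S_i)$, (B1) gives $\|v_{n,i}-v\|^2\le\|x_n-v\|^2+\kappa_i\|x_n-v_{n,i}\|^2$, which is the other inequality of Step 2. Hence $Sol\subset K_n$.

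Let $q_n$ be the fixed point of $P_{K_n}\circ\phi$, so that $\langle Fq_n,v-q_n\rangle\ge0$ on $K_n$. Appending a point of $Sol$ in the unit ball to $q_1,\dots,q_n$ gives a normalized chain. Therefore
$$\|x_{n+1}-q_n\|\le\tau^n(1+3/\nu).$$
The right side is at most $\varepsilon/4$ after $O(\log(2/\varepsilon))$ steps, which proves the jump bound.

Every cluster point $q$ of the bounded sequence $\{q_n\}$ lies in $K_\infty=\bigcap_nK_n$ and satisfies $\langle Fq,v-q\rangle\ge0$ on $K_\infty$. Strong monotonicity makes $q$ unique, so $x_n\to q$. Step 2 with $v=q$ gives $(1-\kappa_i)\|x_n-v_{n,i}\|\le2\|x_n-q\|$. Thus $q\in\operatorname{Fix}(S_i)$ by (B2).

By (A4), $\lambda_n$ decreases to a positive limit. So for large $n$,
$$R_n-2\lambda_nD_n\ge(1-\mu\lambda_n/\lambda_{n+1})R_n\ge\tfrac12(1-\mu)R_n.$$
Now $\ell_n(q)\le0$ implies that $y_n,z_n\to q$ and that $\ell_n(v)\to0$ for each $v$. By (3.1) and (A2), $q\in EP(f)$. Hence $q\in Sol\subset K_\infty$, and $q=\bar x$.

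(ii) Let the chain be $q_1,\dots,q_n$, and put $E_j=\{v:\langle Fq_j,v-q_j\rangle\ge0\}$. The set $E_1\cap\dots\cap E_j$ contains $q_n$, and its viscosity solution is $q_j$.

Start with $S_i=P_{E_1}$ for all $i$. At some time the method is as close to $q_1$ as we wish. Its iterates up to that time depend only on some initial segment $S_1,\dots,S_{i_1}$, with $i_1\ge1$. Change $S_i$ to $P_{E_2}$ for all $i>i_1$. The earlier iterates are unchanged, and a later iterate is as close to $q_2$ as we wish. Choose $i_2>i_1$ in the same way and continue.

On the last problem the method passes near $q_1,\dots,q_n$ in order. If the errors are small enough, all $N$ strict jump inequalities survive. □

The next bound is sharp in the plane. The reason for it is that, within a plane, the lines orthogonal to $F$ can be integrated to curves.

**Lemma 3.4** *For all $d\ge2$ and $\tau<1$, we have $J(\varepsilon)\lesssim\varepsilon^{-d}$.*

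*Proof* For a Lipschitz path $\sigma$ on $[0,1]$, write $\int_\sigma F=\int_0^1\langle F(\sigma),\sigma'\rangle$. Let $b(x,y)$ be this integral along the segment from $x$ to $y$. The difference $\int_{\sigma_1}F-\int_{\sigma_0}F$ equals
$$\int_0^1\langle F(\sigma_1)-F(\sigma_0),\sigma_1'\rangle+\int_0^1\langle F(\sigma_0),(\sigma_1-\sigma_0)'\rangle.$$
Integrating the second term by parts gives
$$\Big|\int_{\sigma_1}F-\int_{\sigma_0}F\Big|\le\Big|\big[\langle F(\sigma_0),\sigma_1-\sigma_0\rangle\big]_0^1\Big|+2\|\sigma_1-\sigma_0\|_\infty(\operatorname{len}\sigma_0+\operatorname{len}\sigma_1).\tag{3.2}$$

Take a normalized chain with $N$ jumps, and let $y_j=q_{s_j}$ be their starting points. Strong monotonicity gives $b(q_s,q_t)\ge\nu e(s,t)$. By Lemma 3.2(ii),
$$b(y_j,y_l)\ge c_0(\varepsilon^2+\|y_l-y_j\|^2)\quad(j<l),\qquad c_0=\nu^2/4.\tag{3.3}$$

*Reduction to a shell.* Move the origin to the zero of $F$. Then $\nu\|x\|\le\|Fx\|\le2\|x\|$, and still $\|y_j\|\lesssim1$. On the ball of radius $\rho$ we have $|b|\le4\rho^2$, so at most one $y_j$ has norm below $\nu\varepsilon/4$.

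It suffices to show that each shell $\rho\le\|x\|<2\rho$ with $\rho\ge\nu\varepsilon/4$ contains $\lesssim(\rho/\varepsilon)^d$ of the points, since these bounds sum geometrically over dyadic $\rho$. Replace $Fx$ by $F(\rho x)/\rho$, $y_j$ by $y_j/\rho$, and $\varepsilon$ by $\nu\varepsilon/(4\rho)\le1$. This preserves (3.3) and reduces the claim to $\rho=1$.

*Reduction to a plane.* Cover the shell by balls of radius $\eta$ centered in it. We choose $\eta$ small depending only on $d$ and $\tau$; the implicit constants below do not depend on it. Fix one ball, with center $a$. Take orthonormal coordinates $(s,h,w)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ centered at $a$, with the $h$-axis along $Fa$. Within distance $\nu/4$ of $a$, the $h$-component of $F$ satisfies $F_h\ge\nu/2$, and $\|F\|\le5$.

Split $\{\|w\|\le\eta\}$ into $\lesssim\varepsilon^{2-d}$ cells of diameter at most $\eta\varepsilon$. Fix a cell and a point $w_0$ in it. For each of our points $y$ in the ball whose $w$-coordinate lies in this cell, define $\tilde y$ as follows: keep $s$, replace $w$ by $w_0$, and adjust $h$ so that $\langle Fy,\tilde y-y\rangle=0$. Then $\|\tilde y-y\|\lesssim\eta\varepsilon$.

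Let $y$ precede $y'$ among these points, with first coordinates $s$ and $s'$. Apply (3.2) to the segments $[y,y']$ and $[\tilde y,\tilde y']$. The boundary terms vanish, and the remaining error is $\lesssim\eta\varepsilon(\|y-y'\|+\varepsilon)$. For small $\eta$, (3.3) therefore gives
$$b(\tilde y,\tilde y')\ge\tfrac12c_0(\varepsilon^2+|s-s'|^2).\tag{3.4}$$

*Counting in the plane.* In the plane $w=w_0$, consider the equation $dh/ds=-F_s/F_h$. Its right side is bounded and Lipschitz near $a$. For small $\eta$, the solution through $\tilde y$ exists for $|s|\le\eta$, stays within $O(\eta)$ of $a$, and has a derivative with Lipschitz constant $\lesssim1$. Let $\Gamma(y)$ be its value at $s=0$, and put $\Delta=|\Gamma(y)-\Gamma(y')|$.

Let $\sigma_0$ be the arc of this solution from $s$ to $s'$, with affine first coordinate. Let $\sigma_1$ be the segment $[\tilde y,\tilde y']$. Then $\int_{\sigma_0}F=0$, the two paths start together, and their lengths are $\lesssim\eta$. Gronwall's inequality gives $\|\sigma_1(1)-\sigma_0(1)\|\lesssim\Delta$. Hence $\|\sigma_1-\sigma_0\|_\infty\lesssim\Delta+|s-s'|^2$, and (3.2) yields
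$$b(\tilde y,\tilde y')\lesssim\Delta+\eta|s-s'|^2.$$
For small $\eta$, comparison with (3.4) gives $\Delta\gtrsim\varepsilon^2$. Since $\Gamma$ is bounded, each cell accounts for $\lesssim\varepsilon^{-2}$ points. Summing over the cells and balls finishes the proof. □

For large $d$ a much smaller exponent is available. Given a chain, put $k=d+1$ and define vectors in $\mathbb R^k$ by
$$u_s=(Fq_s,-\langle Fq_s,q_s\rangle),\qquad w_t=(q_t,1).$$
Then $\langle u_s,w_t\rangle=\langle Fq_s,q_t-q_s\rangle$. For $s<t$ we therefore have
$$\langle u_s,w_t\rangle\ge0,\qquad-\langle u_t,w_s\rangle\ge\langle u_s,w_t\rangle+\nu\|q_t-q_s\|^2.\tag{3.5}$$

For an interval $I$ of indices, let $U_I=\{0\}\cup\{u_s:s\in I\}$ and $W_I=\{0\}\cup\{w_t:t\in I\}$. We measure the size of $I$ in three ways:
$$h(I)=\max_{u\in U_I,\,w\in W_I}|\langle u,w\rangle|,$$
$$\gamma(I)=\inf_{P\succ0}\tfrac12\Big(\max_{u\in U_I}\langle Pu,u\rangle+\max_{w\in W_I}\langle P^{-1}w,w\rangle\Big),$$
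$$g(I)=\inf_{P\succ0}\big(G_{U_I}(P)+G_{W_I}(P^{-1})\big).$$
The second is the usual factorization norm of the matrix $(\langle u_s,w_t\rangle)$. All three are nondecreasing in $I$. They are unchanged by the substitution $u\mapsto P^{1/2}u$, $w\mapsto P^{-1/2}w$.

The Cauchy–Schwarz inequality gives $\gamma(I)\ge h(I)$. Since $G_{U_I}(P)\ge\|P^{1/2}u\|/\sqrt{2\pi}$ for $u\in U_I$, and likewise for $W_I$, it also gives $g(I)\ge\sqrt{h(I)}/2$. Put $\Phi(I)=h(I)\gamma(I)g(I)$.

**Lemma 3.5** *Let $L\ge2$. Suppose that $I$ contains $2^L$ disjoint intervals $I_j$ with $\Phi(I_j)\ge\Phi(I)/2>0$. Then $L\le Ak^{2/3}(\log k)^{1/3}$ for an absolute constant $A$.*

*Proof* All implicit constants in this proof are absolute. Number the intervals from left to right, put $N=2^L$, and write $h,\gamma,g$ for the three sizes of $I$. By monotonicity, each size of $I_j$ is at least half the corresponding size of $I$. We prove that
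$$Lh\lesssim g^2,\qquad L\gamma\lesssim kh,\qquad Lg^2\lesssim k\gamma\log L.\tag{3.6}$$
Multiplying these inequalities gives $L^3\lesssim k^2\log L$, which implies the lemma. After a substitution we may assume that
$$G_{U_I}(\mathrm{Id})+G_{W_I}(\mathrm{Id})\le2g.\tag{3.7}$$

*The first inequality.* By (3.5), there are $X_j\in U_{I_j}$ and $Y_j\in W_{I_j}$ with $\langle X_j,Y_j\rangle\le-h/2$. By (3.7) and Lemma 2.3(iii), the indices split into $\exp(O(g^2/h))$ classes on which both $\{X_j\}$ and $\{Y_j\}$ have diameter at most $\sqrt h/2$.

Renumber one class as $1,\dots,n$, keeping the order. Since $\langle X_j,Y_{j+1}\rangle\ge0$,
$$\langle X_1,Y_{j+1}-Y_j\rangle\ge\langle X_j,Y_{j+1}-Y_j\rangle-h/4\ge h/4.$$
Summing gives $(n-1)h/4\le2h$. Thus $2^L\le9\exp(O(g^2/h))$. As $g^2/h\ge1/4$, the first inequality follows.

*An averaging bound.* Let $\mathcal D_i$ be the partition of $\{1,\dots,N\}$ into consecutive blocks of length $2^i$. For any $X_j\in\operatorname{conv}U_{I_j}$ and $Y_j\in\operatorname{conv}W_{I_j}$, we claim that
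$$\sum_{i=1}^L\ \operatorname*{avg}_{D\in\mathcal D_i}\ \operatorname*{avg}_{j,l\in D}|\langle X_j,Y_l\rangle|\le8\gamma.\tag{3.8}$$
A pair in a common block of $\mathcal D_i$ receives the weight $2^{-i}/N$. Its total weight is therefore at most $2/(N|j-l|)$ if $j\ne l$, and at most $1/N$ if $j=l$. The diagonal contributes at most $h\le\gamma$. Off the diagonal, (3.5) gives
$$\frac{|\langle X_j,Y_l\rangle|}{|j-l|}=\frac{\langle X_j,Y_l\rangle}{l-j}.$$
Apply Lemma 2.3(i) to $P^{1/2}X_j$ and $P^{-1/2}Y_l$, and take the infimum over $P$. The off-diagonal contribution is at most $2\pi\gamma$, which proves (3.8). This use of Hilbert's inequality for triangular sign patterns goes back to [15].

*The second inequality.* Write the maxima in $\gamma(I_j)$ as maxima over probability distributions. The resulting expression is convex in $P$ and linear in the distributions. By the minimax theorem, there are random vectors $X_j\in U_{I_j}$ and $Y_j\in W_{I_j}$ whose second moment matrices $\Sigma_j,\Sigma_j'$ satisfy
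$$\mathcal F(\Sigma_j,\Sigma_j')=\gamma(I_j)\ge\gamma/2.$$
Take all these vectors independent. From now on, a subscript $D$ denotes the average over $j\in D$. By Lemma 2.4,
$$h\,\mathbb E\operatorname*{avg}_{j,l\in D}|\langle X_j,Y_l\rangle|\ge\mathbb E\operatorname*{avg}_{j,l\in D}\langle X_j,Y_l\rangle^2=\operatorname{tr}\Sigma_D\Sigma_D'\ge\frac{\gamma^2}{4k}.$$
Now (3.8) gives $L\gamma\le32kh$.

*The third inequality.* We make a new choice of $X_j$ and $Y_j$, driven by a common standard Gaussian vector $\xi$. Put $\alpha=1/8$, and choose $\delta>0$ with $16g\delta+k\delta^2\le g^2/(128k)$. For each $j$, let $P\succ0$ minimize
$$G_{U_{I_j}}(Q)+G_{W_{I_j}}(Q')+\tfrac\delta2\operatorname{tr}(P+P^{-1}),\qquad Q=P+\alpha^2\mathrm{Id},\quad Q'=P^{-1}+\alpha^2\mathrm{Id}.$$
The last term ensures that a minimizer exists. Put $\Sigma_j=\Sigma_{U_{I_j}}(Q)$ and $\Sigma_j'=\Sigma_{W_{I_j}}(Q')$. By Lemma 2.5, stationarity means that
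$$P(\Sigma_j+\delta\,\mathrm{Id})P=\Sigma_j'+\delta\,\mathrm{Id}.\tag{3.9}$$

Define
$$X_j(x)=\mathbb E\,\sigma_{U_{I_j}}(\alpha x+\xi_P),\qquad Y_j(x)=\mathbb E\,\sigma_{W_{I_j}}(\alpha x+\xi_{P^{-1}}).$$
These functions take values in $\operatorname{conv}U_{I_j}$ and $\operatorname{conv}W_{I_j}$. For $\xi_P$ independent of $\xi$, the conditional mean of $\xi$ given $\alpha\xi+\xi_P$ is $\alpha Q^{-1}(\alpha\xi+\xi_P)$. This and its analogue for $Q'$ give
$$\mathbb E[X_j(\xi)\xi^{\mathsf T}]=\alpha\Sigma_j,\qquad\mathbb E[Y_j(\xi)\xi^{\mathsf T}]=\alpha\Sigma_j'.\tag{3.10}$$
Taking traces and using (3.7), we get $\operatorname{tr}\Sigma_j+\operatorname{tr}\Sigma_j'\le2g/\alpha=16g$.

By Jensen's inequality, adding independent Gaussian noise does not decrease $G_U$. So Lemma 2.5 yields
$$\operatorname{tr}P\Sigma_j+\operatorname{tr}P^{-1}\Sigma_j'\ge g(I_j)-16\alpha^2g\ge g/4.$$
By (3.9) and Lemma 2.4, $\mathcal F(\Sigma_j+\delta\,\mathrm{Id},\Sigma_j'+\delta\,\mathrm{Id})\ge g/8$. Concavity preserves this bound when we average over a block $D$. The trace inequality in Lemma 2.4 and the choice of $\delta$ then give
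$$\operatorname{tr}\Sigma_D\Sigma_D'\ge\frac{g^2}{128k}.\tag{3.11}$$

Let $\xi'$ be an independent copy of $\xi$. For $|r|\le1$, put
$$\Psi(r)=\sum_{i=1}^L\operatorname*{avg}_{D\in\mathcal D_i}\mathbb E\big\langle X_D(\xi),\,Y_D(r\xi+\sqrt{1-r^2}\,\xi')\big\rangle.$$
By (3.8), $|\Psi|\le8\gamma$. By Mehler's formula, each expectation equals $\sum_nr^n\,\mathbb E\langle X_D^{(n)}(\xi),Y_D^{(n)}(\xi)\rangle$, where $(n)$ denotes the Hermite component of degree $n$. For every $P\succ0$, the absolute values of these coefficients sum to at most $\|P^{1/2}X_D\|_{L^2}\|P^{-1/2}Y_D\|_{L^2}$. Hence they sum to at most $\gamma$. By (3.10), the linear coefficient is $\alpha^2\operatorname{tr}\Sigma_D\Sigma_D'$. With (3.11), this shows that
$$\Psi(r)=\sum_na_nr^n,\qquad\sum_n|a_n|\le L\gamma,\qquad a_1\gtrsim Lg^2/k.$$

We extract $a_1$ as in Pisier's $K$-convexity estimate [17]. Truncate the series at degree $n=\lceil\log_2L\rceil$. On $[-1/2,1/2]$ the discarded tail is at most $\gamma$, so the resulting polynomial is bounded by $9\gamma$. Lemma 2.3(ii) gives $a_1\le18n\gamma$. This is the third inequality of (3.6). □

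**Lemma 3.6** *Let $L_0\ge2$ be an integer exceeding the bound of Lemma 3.5. Then $J(\varepsilon)\lesssim\varepsilon^{-5L_0}$.*

*Proof* We claim that if $I$ contains $2^{iL_0}$ disjoint intervals with $\Phi\ge\beta>0$, then $\Phi(I)\ge2^i\beta$. For $i=0$ this is monotonicity. For $i\ge1$, collect the intervals into $2^{L_0}$ consecutive groups of equal size. By induction, the interval spanned by each group has $\Phi\ge2^{i-1}\beta$. By Lemma 3.5, one of these values is less than $\Phi(I)/2$, and the claim follows.

A whole normalized chain has $\Phi\lesssim1$, by Lemma 3.2(i) and the choice $P=\mathrm{Id}$. By (3.5), each jump interval $[s_j,t_j]$ has $h\ge\nu\varepsilon^2$, and hence $\Phi\gtrsim\varepsilon^5$. The odd-numbered jump intervals are disjoint. If there are at least $2^{iL_0}$ of them, the claim gives $2^i\lesssim\varepsilon^{-5}$. □

We can now state the main theorem.

**Theorem 3.7** *Let $d\ge2$ and $0\le\tau<1$.*

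(i) *A convergent method with $O(\varepsilon^{-2})$ $\varepsilon$-jumps, uniformly over $\mathcal P(d,\tau)$, exists if and only if $d=2$ or $\tau=0$. In these cases the order $\varepsilon^{-2}$ is optimal.*

(ii) *If $d\ge3$, then $2+\tau/400\le p(d,\tau)\le d$. If also $\tau\le1/4$, then $p(d,\tau)\le2+6\tau$.*

(iii) *There are absolute constants $a,A>0$ such that*
$$a\,\frac{d^{1/3}}{\log d}\le\sup_{0\le\tau<1}p(d,\tau)\le A\,d^{2/3}(\log d)^{1/3}.$$

*Algorithm 3.1 achieves all the upper bounds, and it has $O(\varepsilon^{-p})$ jumps for every $p>p(d,\tau)$. The lower bounds hold with $f=0$, $C=\mathbb R^d$, linear $\phi$, and projections $S_i$ onto half-spaces.*

*Proof* By Lemma 3.3, it suffices to estimate $J$. Lemma 3.4 gives the upper bound in the plane and the bound $p(d,\tau)\le d$. Lemma 3.2(iii) covers $\tau=0$. It also gives the bound $2+6\tau$, because $2/(1+\log_2(1-\tau))$ is convex on $[0,1/4]$ and is at most $2+6\tau$ at both endpoints. Lemma 3.6 gives the upper bound in (iii). The lower bounds are Examples 4.2, 4.3 and 4.4 below. □

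**Remark 3.8** The exponents in Lemmas 3.4 and 3.6 do not depend on $\tau$, although the multiplicative constants do. None of the bounds depends on $c_1$, $c_2$ or the $\kappa_i$, and we do not need $\sup_i\kappa_i<1$. Algorithm 3.1 stores all its cuts. Its optimality concerns the number of jumps, not the cost of an iteration.

## 4 Examples

The three lower bounds use the same transfer from the Heisenberg group. Condition (4.1) below is an ordered form of the cone condition for vertical curves [2].

**Lemma 4.1** *Let $\Omega$ be a skew-symmetric $n\times n$ matrix with $\|\Omega\|\le1$, and put $\omega(v,v')=\langle\Omega v,v'\rangle$. Let $v(t)\in\mathbb R^n$ and $z(t)\in\mathbb R$ be bounded functions on a linearly ordered set. Suppose that, for some $\Lambda>0$ and all $s<t$,*
$$\|v(t)-v(s)\|^2\le\Lambda B(s,t),\qquad B(s,t):=z(t)-z(s)+\omega(v(s),v(t)).\tag{4.1}$$
*Then there are a linear map $\phi$ of $\mathbb R^{n+1}$ with $\|\phi\|\le\Lambda/\sqrt{1+\Lambda^2}$ and points $q(t)$ in the unit ball such that every finite ordered subfamily is a chain and*
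$$\|q(t)-q(s)\|\ge\delta\|v(t)-v(s)\|.$$
*Here $\delta>0$ depends only on $\Lambda$ and the bounds on $v$ and $z$.*

*Proof* Put $F=(\mathrm{Id}+\Lambda(\Omega\oplus0))/(1+\Lambda^2)$ and $\phi=\mathrm{Id}-F$. Skew-symmetry gives $\|\phi\|^2\le(\Lambda^4+\Lambda^2)/(1+\Lambda^2)^2$, as required. For small $\delta$, define
$$q(t)=(\delta v(t),\zeta(t)),\qquad\zeta=\big(\tfrac14+\delta^2(2\Lambda z-\|v\|^2)\big)^{1/2}.$$
Then $\|q\|^2=\frac14+2\Lambda\delta^2z\in(0,1)$. Writing $\Delta$ for the increment from $s$ to $t$, we have
$$(1+\Lambda^2)\langle Fq(s),\Delta q\rangle=\Lambda\delta^2B-\tfrac12\|\Delta q\|^2.\tag{4.2}$$
Since $B$ is bounded and $\Delta z=B-\omega(v(s),\Delta v)$, condition (4.1) gives $|\Delta z|+\|\Delta v\|=O(\sqrt B)$. Hence $|\Delta\zeta|=O(\delta^2\sqrt B)$ and $\|\Delta q\|^2\le\Lambda\delta^2B+O(\delta^4B)$. So (4.2) is nonnegative for small $\delta$. □

Note that $Fq(t)\ne0$, so the sets $E_j$ in Lemma 3.3(ii) are proper half-spaces for these chains.

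Two of the examples use a series $v=\sum_{n\ge0}v_n$ with $\sum_n\sup\|v_n\|<\infty$. For such a series, put
$$z_0(t)=-\sum_{n<n'}\omega(v_n(t),v_{n'}(t)).$$
Expanding and using skew-symmetry gives
$$\Delta z_0+\omega(v(s),v(t))=\sum_n\omega(v_n(s),v_n(t))-\sum_{n<n'}\omega\big(\Delta v_n,\,v_{n'}(s)+v_{n'}(t)\big).\tag{4.3}$$

**Example 4.2** (The plane) Take $n=1$, $\Omega=0$ and $\Lambda=1$. For $0\le j\le N$, put $v(j)=(j\bmod2)/\sqrt N$ and $z(j)=j/N$. Then (4.1) holds. Here $F=\mathrm{Id}/2$, so the resulting chain is also a chain for $\phi=0$. It has $N$ increments of length at least $\delta/\sqrt N$, with $\delta$ independent of $N$. Thus $J_{2,0}(\varepsilon)\gtrsim\varepsilon^{-2}$ for small $\varepsilon$.

**Example 4.3** (Dimension three) Let $0<\tau<1$. Identify $\mathbb R^2$ with $\mathbb C$, and let $\Omega$ be multiplication by $\mathrm i$. Put
$$M=400,\qquad\theta=1+\tau/100,\qquad r=\sqrt{M/\theta}\in(19,20).$$
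For $t\in[0,1]$, define
$$v_n(t)=r^{-n}e^{\mathrm iM^nt},\qquad z(t)=z_0(t)+50t/\tau.$$

We verify (4.1) with $\Lambda=\tau$. Let $h=t-s>0$, and let $m\ge0$ be the largest integer with $M^mh\le1$. Put $E=\theta^mh$ and $T=\sum_{n\le m}\theta^nh$. Then
$$(M/r)^mh\le\sqrt E,\qquad\sum_{n>m}r^{-n}\le\tfrac{19}{18}\sqrt{\theta E}\le1.1\sqrt E,\qquad T\ge100(E-h)/\tau.$$
Since $|\Delta v_n|\le r^{-n}\min\{2,M^nh\}$ and $M/r>20$, it follows that $\sum_n|\Delta v_n|\le4\sqrt E$.

The terms of (4.3) are bounded as follows.

- The first sum equals $\sum_nr^{-2n}\sin(M^nh)$. It is at least $\frac45T-2E$, because $\sin x\ge\frac45x$ on $[0,1]$.
- In the second sum, the terms with a fixed $n'\le m$ have total absolute value at most $2r^{-n'}\sum_{n<n'}(M/r)^nh\le\frac2{19}\theta^{n'}h$. Together they contribute at most $\frac2{19}T$.
- The terms with $n'>m$ contribute at most $2\cdot4\sqrt E\cdot1.1\sqrt E\le9E$.

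Therefore
$$B(s,t)\ge\frac{50h}\tau+\frac T2-11E\ge\frac{39E}\tau\ge\frac{|\Delta v|^2}\tau.$$

Now sample $[0,1]$ with spacing $\pi M^{-m}$, where $m\ge1$. Between consecutive samples, the terms $v_n$ with $n>m$ do not change, and $v_m$ changes by $2r^{-m}$. The earlier terms together change by at most $\pi r^{-m}/19$. So there are $\lfloor M^m/\pi\rfloor$ increments longer than $r^{-m}$. Lemmas 4.1 and 3.3 give
$$p(3,\tau)\ge\frac{\log M}{\log r}\ge2+\frac{2\log\theta}{\log400}\ge2+\frac\tau{400}.$$

**Example 4.4** (Large dimension) We first recall the low-rank approximation of the comparison matrix by random projection; see [1]. Let $L\ge1$, and take orthonormal vectors $e_\sigma$ indexed by the binary strings of length less than $L$. For $j\in\{0,1\}^L$, put
$$a_j=\sum_{i:\,j_i=0}e_{j_1\cdots j_{i-1}},\qquad b_j=\sum_{i:\,j_i=1}e_{j_1\cdots j_{i-1}}.$$
Then $\|a_j\|^2+\|b_j\|^2=L$. Moreover, $\langle a_j,b_l\rangle$ is $1$ if $j<l$ lexicographically, and $0$ otherwise.

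Lemma 2.3(iv) with $\eta=1/(4L)$ gives a linear map $\Pi$ into a space of dimension $O(L^3)$ that changes these inner products and squared norms by at most $1/4$. Put $g_j=\sqrt2(\Pi a_j,\Pi b_j)$, $\Omega(a,b)=(-b,a)$ and $\rho=\sqrt{3L}$. For $j<l$ we have
$$\|g_j\|,\|g_l\|\le\rho,\qquad\omega(g_j,g_l)\ge1,\qquad\|g_l-g_j\|\ge1/\rho.$$
The last inequality follows from $\omega(g_j,g_l-g_j)\ge1$.

We repeat this pattern at all scales in the same space. Put $r=20\rho^2=60L$. Order the infinite words $t=(t_0,t_1,\dots)$ over the alphabet $\{0,1\}^L$ lexicographically, and define $v_n(t)=r^{-n}g_{t_n}$ and $z=z_0$.

Suppose that $s<t$ first differ at position $m$. All terms of (4.3) with $n<m$ vanish. Since $\sum_{0\le n<n'}r^{-n-n'}\le2/r$,
$$B(s,t)\ge r^{-2m}\Big(1-\frac{\rho^2}{r^2-1}-\frac{8\rho^2}r\Big)\ge\tfrac12r^{-2m}.$$
The terms after position $m$ contribute at most $2\rho r^{-m}/(r-1)$ to $\|\Delta v\|$, so
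$$\frac{r^{-m}}{2\rho}<\|\Delta v\|\le3\rho r^{-m}.$$
Thus (4.1) holds with $\Lambda=18\rho^2=54L$.

Choose one word for each prefix of length $m+1$. This gives $2^{L(m+1)}-1$ consecutive increments longer than $r^{-m}/(2\rho)$. Hence, for $\tau=\Lambda/\sqrt{1+\Lambda^2}$ and every $d$ exceeding an absolute constant times $L^3$,
$$p(d,\tau)\ge\frac L{\log_2(60L)}.$$
Taking $L$ of order $d^{1/3}$ proves the lower bound in Theorem 3.7(iii) for large $d$. Example 4.2 covers the remaining $d$, after decreasing the constant $a$.

**Example 4.5** (Comparison with (1.2)) In the plane, the iteration of [10] can be far from the optimal order $\varepsilon^{-2}$. Take the parameters $\phi(x)=x/2$, $\delta_n=1/(10(n+1))$, $\lambda_1=0.01$ and $\mu=1/2$ from [10, Example 4.2], together with the admissible choice of zero inertia. For $0<h\le1/10$, let
$$C=\mathbb C,\qquad S_ix=\{x\},\qquad f(x,y)=100h\langle\mathrm ix,y-x\rangle,\qquad x_0=x_1=1.$$
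This problem belongs to $\mathcal P(2,1/2)$.

The half-space in the subgradient step is the whole plane. The quotient in the stepsize rule equals $\lambda_1\mu(1+h^2)/(2h^2)>\lambda_1$, so the stepsize stays constant. Hence $z_n=(1-h^2-\mathrm ih)x_n$ and
$$x_{n+1}=m_nx_n,\qquad m_n=\delta_n/2+(1-\delta_n)(1-h^2-\mathrm ih).$$

We have $|m_n|\ge1-\delta_n/2-h^2$ and $-\arg m_n\in[h/2,2h]$. For $n\le h^{-2}$, the first bound gives $|x_n|\gtrsim n^{-1/20}\ge h^{1/10}$. By the second, every $\lceil1/h\rceil$ steps turn the iterate through an angle between $1/2$ and $2.2$. So there are $\gtrsim1/h$ jumps of length $\gtrsim h^{1/10}$. With these parameters, the worst case of (1.2) is therefore at least of order $\varepsilon^{-10}$.

## 5 Conclusion

For countably many constraints, replacing a Halpern anchor by a contraction leaves the optimal order of the number of jumps unchanged in the plane. From dimension three on, every positive contraction constant raises the worst-case exponent. The worst exponent over all contraction constants is finite in each dimension, and it grows polynomially but sublinearly with the dimension. We have not determined the exact value of $p(d,\tau)$ for $d\ge3$ and $\tau>0$, and the gap between the powers $1/3$ and $2/3$ in Theorem 3.7(iii) remains open.
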